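# A Short Convergence Proof for Sequential Convex Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Keywords.** sequential convex programming, semidefinite programming, moving asymptotes, global convergence

**AMS subject classifications.** 90C22, 90C25, 65K05

## Abstract

A short proof is given of the global convergence theorem of Stingl, Kočvara and Leugering for sequential convex programming in matrix variables. The setting is theirs: a convex maximum of finitely many $C^2$ functions, a compact convex feasible set, a feasible starting point, an exact line search, bounded regularization parameters, and asymptotes taken from compact sets strictly enclosing the feasible set. The proof consists of one matrix identity and two chains of inequalities. It uses no multipliers, no constraint qualification and no convexity of the approximations. Accumulation points are shown to be global minimizers provided that the move limits do not collapse, in particular when the subproblems keep the original bounds. An example shows that some such proviso, missing from the 2007 statement, is necessary. For arbitrary move limits, we determine exactly when the conclusion holds.

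## 1 Introduction

Many methods of structural optimization replace the objective by a separable approximation built from reciprocals. The best known are CONLIN [1] and the method of moving asymptotes [9], of which globally convergent versions were given in [12, 10]. Motivated by free material optimization, Stingl, Kočvara and Leugering [8] carried this idea over to matrix variables. Their main result, Theorem 4.4, states that the resulting algorithm stops at a global minimizer or accumulates only at global minimizers. All references to [8] are to the preprint of August 2007.

The proof in [8] differentiates the approximations twice to obtain strong convexity and curvature bounds. It then invokes Zoutendijk's theorem to control the step lengths, and passes to the limit in the KKT systems of the subproblems, assuming bounded multipliers. The later analysis in [7], which uses a different globalization, starts from the same derivative estimates. The shortest alternative that we can extract from the literature would combine those estimates with the theory of convex model functions in [6, 4]. The closest result there, [4, Theorem 6], is stated for an Armijo rule and a fixed feasible set, so it would also have to be adapted.

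We show that neither the derivative estimates nor a general convergence theory is needed. Expanding one matrix product exhibits each approximation as a linearization plus a nonnegative remainder of quadratic size. Two trial points, one for the subproblem and one for the line search, then bound the decrease of the objective directly. Only Taylor's formula, compactness and elementary facts about convex functions and semidefinite matrices are used.

Both trial points have precedents. Testing a subproblem on the segment towards a minimizer is a technique of Nesterov [5], which Mairal [3] applied to majorizing surrogates. Our estimate for the line search is the usual one for conditional gradient methods [2], in the form used for nonsmooth models in [4, 11]. The matrix identity is elementary algebra. Our contribution is to combine these ingredients for approximations that need not majorize the objective, taking steps $t$ and $t^2$ so that no lower curvature bound is required.

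One point in the statement of [8, Theorem 4.4] has to be corrected. Its assumptions allow the bounds of the subproblems, the *move limits*, to shrink so quickly that the iterates never approach a solution. Read literally, the theorem is therefore false. The proof in [8] writes the complementarity conditions of the subproblems with the original bounds, and the implementation there keeps the feasible set fixed. We prove the theorem in that case and for all move limits that do not collapse. For the remaining move limits we give a necessary and sufficient condition. The other hypotheses are kept, weakened or dropped.

Section 2 contains the identity. In Section 3 we state the algorithm and prove the theorem. Section 4 gives the example on move limits.

We write $\mathbb S=\mathbb S^{d_1}\times\dots\times\mathbb S^{d_m}$, where $\mathbb S^d$ is the space of real symmetric $d\times d$ matrices. The inner product is $\langle A,B\rangle=\operatorname{Tr}(AB)$ on each block and the sum of these on $\mathbb S$, with norm $\|\cdot\|$. The symbols $\preceq$ and $\prec$ denote the semidefinite order and its strict version. On $\mathbb S$ they are understood blockwise.

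## 2 A remainder formula for hyperbolic approximations

We first recall the approximations of [8, Definition 3.3].

**Definition 2.1.** Let $\phi$ be differentiable at $\bar Y\in\mathbb S$. Write the $i$-th block of $\nabla\phi(\bar Y)$ as $G_i^++G_i^-$, where $G_i^+\succeq0$ and $G_i^-\preceq0$ are its positive and negative spectral parts. Given asymptotes $L\prec\bar Y\prec U$ and parameters $\tau_1,\dots,\tau_m\ge0$, the *hyperbolic approximation* of $\phi$ at $\bar Y$ is defined for $L\prec Y\prec U$ by

$$
\begin{aligned}
\phi^{L,U,\tau}_{\bar Y}(Y):=\phi(\bar Y)
&+\sum_{i=1}^m\big\langle G_i^+,\,(U_i-\bar Y_i)(U_i-Y_i)^{-1}(U_i-\bar Y_i)-(U_i-\bar Y_i)\big\rangle\\
&-\sum_{i=1}^m\big\langle G_i^-,\,(\bar Y_i-L_i)(Y_i-L_i)^{-1}(\bar Y_i-L_i)-(\bar Y_i-L_i)\big\rangle\\
&+\sum_{i=1}^m\tau_i\big\langle (Y_i-\bar Y_i)^2,\,(U_i-Y_i)^{-1}+(Y_i-L_i)^{-1}\big\rangle .
\end{aligned}\tag{1}
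$$

The next lemma is all that we need to know about (1).

**Lemma 2.2.** *Put $H=Y-\bar Y$. Suppose that $\mu>0$ and that $U_i-Y_i\succeq\mu I$, $Y_i-L_i\succeq\mu I$ and $0\le\tau_i\le\bar\tau$ for all $i$. Then*

$$
0\le\phi^{L,U,\tau}_{\bar Y}(Y)-\phi(\bar Y)-\langle\nabla\phi(\bar Y),H\rangle\le\frac{2\,(\bar\tau+\|\nabla\phi(\bar Y)\|)}{\mu}\,\|H\|^2. \tag{2}
$$

*Proof.* For square matrices $B,D$ with $B$ invertible, multiplying out gives

$$
(B+D)B^{-1}(B+D)-(B+D)=D+DB^{-1}D .
$$

Use this with $(B,D)=(U_i-Y_i,\,H_i)$ in the first sum of (1), and with $(B,D)=(Y_i-L_i,\,-H_i)$ in the second. In the third sum use $\langle H_i^2,B^{-1}\rangle=\langle I,H_iB^{-1}H_i\rangle$. The linear terms add up to $\langle\nabla\phi(\bar Y),H\rangle$, so the middle expression in (2) equals

$$
\sum_{i=1}^m\Big(\big\langle\tau_iI+G_i^+,\;H_i(U_i-Y_i)^{-1}H_i\big\rangle+\big\langle\tau_iI-G_i^-,\;H_i(Y_i-L_i)^{-1}H_i\big\rangle\Big).
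$$

In each inner product, the left matrix lies between $0$ and $(\bar\tau+\|\nabla\phi(\bar Y)\|)I$. The right matrix lies between $0$ and $\mu^{-1}H_i^2$. Since $\operatorname{Tr}H_i^2=\|H_i\|^2$, we obtain (2). $\square$

## 3 Global convergence of the sequential algorithm

We consider the problem

$$
\min_{Y\in\mathbb S}f(Y)\quad\text{subject to}\quad g_k(Y)\le0\ \ (k=1,\dots,K),\qquad \underline Y\preceq Y\preceq\overline Y, \tag{$\mathcal P$}
$$

with nonempty feasible set $\mathcal F$ and optimal value $f^*$. Our assumptions carry the labels of their counterparts in [8].

**(A1)** On an open convex set containing $\mathcal F$, the function $f=\max_\ell f_\ell$ is convex and is the maximum of finitely many $C^2$ functions $f_\ell$. The individual $f_\ell$ need not be convex.

**(A2)** The functions $g_k:\mathbb S\to\mathbb R$ are convex and continuously differentiable. In particular, $\mathcal F$ is compact and convex.

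**(A4)** The sets $\mathcal L,\mathcal U\subset\mathbb S$ are compact, and $L\prec Y\prec U$ for all $L\in\mathcal L$, $Y\in\mathcal F$ and $U\in\mathcal U$.

At a feasible iterate $Y^j$, with asymptotes $L^j,U^j$ and parameters $\tau^j$, the subproblem is

$$
\min_{Y\in\mathcal F^j}f^j(Y),\qquad f^j:=\max_\ell\,(f_\ell)^{L^j,U^j,\tau^j}_{Y^j}. \tag{$\mathcal P^j$}
$$

Here $\mathcal F^j$ is defined like $\mathcal F$, with $\underline Y,\overline Y$ replaced by move limits $\underline Y^j,\overline Y^j$ satisfying

**(A5)** $\underline Y\preceq\underline Y^j\preceq Y^j\preceq\overline Y^j\preceq\overline Y$.

Thus $\mathcal F^j$ is compact and convex, and $Y^j\in\mathcal F^j\subset\mathcal F$. Since $f^j$ is continuous on $\mathcal F$, the subproblem has a solution. We do not need assumption (A3) of [8], that $\mathcal F$ has interior points, or assumption (A6), that the multiplier estimates are bounded.

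**Algorithm 3.1.** Fix $\bar\tau\ge0$ and $Y^1\in\mathcal F$. For $j=1,2,\dots$:

1. Select $L^j\in\mathcal L$, $U^j\in\mathcal U$, $\tau^j\in[0,\bar\tau]^m$ and move limits satisfying (A5).
2. Compute a solution $Y^+$ of $(\mathcal P^j)$.
3. Let $Y^{j+1}$ minimize $f$ on the segment from $Y^j$ to $Y^+$.
4. Stop if $Y^{j+1}$ is stationary for $(\mathcal P)$.

Every run of [8, Algorithm 4.3] is a run of this algorithm. The step length there is a minimizer of $f$ along the ray, truncated at $1$, and by convexity this minimizes $f$ on the segment. The multiplier estimates do not enter the update of $Y^j$, so we omit them. The positive lower bound imposed there on $\tau_i^j$ is dropped.

As usual, $Y\in\mathcal F$ is *stationary* if some subgradient $G$ of $f$ at $Y$ satisfies $\langle G,Z-Y\rangle\ge0$ for all $Z\in\mathcal F$. Every KKT point has this property, and step 4 may equally test the KKT conditions.

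We say that the move limits *do not collapse* if

**(M)** there is $\theta\in(0,1]$ such that $(1-\theta)Y^j+\theta\mathcal F\subset\mathcal F^j$ for infinitely many $j$.

This holds with $\theta=1$ when the original bounds are kept. It also holds for the relative move limits $\underline Y^j=(1-\theta)Y^j+\theta\underline Y$, $\overline Y^j=(1-\theta)Y^j+\theta\overline Y$, and whenever $\mathcal F^j$ contains all feasible points within a fixed positive distance of $Y^j$.

**Theorem 3.2.** *Let (A1), (A2), (A4) and (A5) hold. If Algorithm 3.1 stops, its last iterate is a global minimizer of $(\mathcal P)$. Otherwise the iterates have an accumulation point, and the following statements hold.*

*a) Under (M), in particular if $\mathcal F^j=\mathcal F$ for all $j$, every accumulation point is a global minimizer of $(\mathcal P)$.*

*b) For arbitrary move limits satisfying (A5),*

$$
\delta_j:=f(Y^j)-\min_{\mathcal F^j}f\;\longrightarrow\;0 .
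$$

*Hence every accumulation point is a global minimizer if and only if $\min_{\mathcal F^j}f\to f^*$.*

The proof compares both $f$ and $f^j$ with the piecewise affine function

$$
h^j(Y):=\max_\ell\big(f_\ell(Y^j)+\langle\nabla f_\ell(Y^j),Y-Y^j\rangle\big),
$$

which is convex and satisfies $h^j(Y^j)=f(Y^j)$.

**Lemma 3.3.** *Under the assumptions of the theorem, there is a constant $c$ such that, for all $j$ and all $Y\in\mathcal F$,*

$$
0\le f^j(Y)-h^j(Y)\le c\|Y-Y^j\|^2,\qquad |f(Y)-h^j(Y)|\le c\|Y-Y^j\|^2. \tag{3}
$$

*Proof.* By (A4) and compactness, the eigenvalues of all matrices $U_i-Y_i$ and $Y_i-L_i$, with $(L,Y,U)\in\mathcal L\times\mathcal F\times\mathcal U$, have a common lower bound $\mu>0$. The gradients and Hessians of the $f_\ell$ are bounded on $\mathcal F$. Apply Lemma 2.2 to each $f_\ell$ for the first estimate, and Taylor's formula for the second, and take maxima over $\ell$. $\square$

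*Proof of Theorem 3.2.* A stationary point is a global minimizer by the subgradient inequality. Suppose therefore that the algorithm does not stop. By step 3, the iterates stay in the compact set $\mathcal F$ and $f(Y^j)$ is nonincreasing, with a limit $f_\infty\ge f^*$. So accumulation points exist, and each is feasible with value $f_\infty$. They are global minimizers exactly when $f_\infty=f^*$.

Put $C=c\,(\operatorname{diam}\mathcal F)^2$ and fix $t\in(0,1]$. In iteration $j$, let $Z$ minimize $f$ on $\mathcal F^j$, and consider the trial points

$$
X=(1-t)Y^j+tZ,\qquad W=(1-t^2)Y^j+t^2Y^+ .
$$

Both lie in $\mathcal F^j$. The error bounds in (3) are at most $Ct^2$ at $X$ and at most $Ct^4$ at $W$. Step 2, (3) and the convexity of $f$ give

$$
h^j(Y^+)\le f^j(Y^+)\le f^j(X)\le f(X)+2Ct^2\le f(Y^j)-t\delta_j+2Ct^2. \tag{4}
$$

Step 3, (3) and the convexity of $h^j$ give

$$
f(Y^{j+1})\le f(W)\le h^j(W)+Ct^4\le(1-t^2)f(Y^j)+t^2h^j(Y^+)+Ct^4. \tag{5}
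$$

Inserting (4) into (5) and dividing by $t^3$, we find

$$
0\le\delta_j\le\frac{f(Y^j)-f(Y^{j+1})}{t^3}+3Ct. \tag{6}
$$

The fraction tends to $0$ as $j\to\infty$, and $t$ was arbitrary. Hence $\delta_j\to0$, that is, $\min_{\mathcal F^j}f\to f_\infty$. This proves b).

For a), let $Y^*$ be a global minimizer. By (M), the point $(1-\theta)Y^j+\theta Y^*$ belongs to $\mathcal F^j$ for infinitely many $j$. For these $j$, convexity gives $\delta_j\ge\theta(f(Y^j)-f^*)\ge\theta(f_\infty-f^*)$. Since $\delta_j\to0$, we conclude that $f_\infty=f^*$. $\square$

## 4 The role of the move limits

Assumption (A5) permits $\underline Y^j=Y^j=\overline Y^j$, in which case the algorithm does not move at all. The following example shows that (A1)–(A6) of [8] remain insufficient even if all inequalities in (A5) are strict.

**Example 4.1.** Let $\mathbb S=\mathbb R$, $f(y)=y^2$, $g_1\equiv-1$ and $\mathcal F=[-2,2]$. Take $L^j=-3$, $U^j=3$, $\tau^j=1$, $Y^1=3/2$ and

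$$
\mathcal F^j=[\,Y^j-2^{-j-1},\;Y^j+2^{-j-1}\,].
$$

By induction, $|Y^j-3/2|\le1/2-2^{-j}$, so $\mathcal F^j\subset(1,2)$ for all $j$. The only stationary point of $(\mathcal P)$ is $0$. Thus the algorithm never stops, and no accumulation point is a minimizer.

Assumptions (A1)–(A5) of [8] clearly hold. To check (A6), note that the multiplier of $g_1$ in $(\mathcal P^j)$ is zero. At most one move limit is active, and its multiplier is $|(f^j)'(Y^+)|$. This is a continuous function of $(Y^j,Y^+)\in[1,2]^2$ and hence bounded. The multiplier estimates of [8] are convex combinations of these multipliers and the initial estimate, so they are bounded as well.

## 5 Conclusion

For a fixed feasible set, and more generally for move limits that do not collapse, the convergence theorem of [8] follows from the remainder bound (2) and the two chains (4) and (5). Interior points, bounded multipliers and positive regularization parameters are not needed. A restriction on the move limits is needed, and Theorem 3.2 b) identifies exactly the runs for which the original conclusion is valid.
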